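# SHARP LIMITS ON THE LOCAL NONCONVEXITY TOLERATED BY A CONTINUOUS-TIME DISTRIBUTED ALGORITHM FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Liu proved that a continuous-time multi-agent network solves decomposable nonconvex quadratic programs under a positive definiteness condition. For unconstrained problems whose local Hessians lie between $-\epsilon I$ and $I$ and have mean at least $I/4$, that condition covers $\epsilon$ up to the order of the algebraic connectivity $\lambda_2$. This paper determines the best exponent of $\lambda_2$ that the network can achieve on such problems. On every connected undirected graph with $m\ge3$ agents, the tolerated $\epsilon$ is $O(\lambda_2^{3/4}\sqrt{\ln m})$, and the logarithm can be dropped when $\lambda_2\ln^2m$ is below an absolute constant. The exponent $3/4$ is attained: for scalar problems on rings and paths with unit weights, the tolerated $\epsilon$ is $\Theta(m^{-3/2})$, whereas convexity of the augmented Lagrangian covers only $\Theta(m^{-2})$. The improvement is lost on rings with two decision variables, and under local interval constraints. On a family of trees, no fixed linear time-invariant protocol that has the speed of gradient flow on an isolated agent improves on the order $\lambda_2$.

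**Keywords:** nonconvex quadratic programming, multi-agent network, algebraic connectivity, indefinite damping, instability

## 1 Introduction

In distributed optimization, agents minimize a sum of private objective functions by exchanging estimates with their neighbors. A standard continuous-time design combines local gradient descent with proportional and integral feedback on the disagreement [2, 3]. An agent with a nonconvex objective may be unstable on its own, and must then be stabilized through the coupling. It is therefore natural to ask how much negative curvature a given network can absorb.

Several sufficient conditions are available. In [1], Zhao and Liu prove convergence of a projection network when $2Q+C^TC+L$ is positive definite, where $Q$, $C$ and $L$ are the objective, constraint and Laplacian matrices. In [4], a large coupling gain is used to handle nonconvex terms with a strongly convex sum. Proportional-integral algorithms are analyzed under a restricted secant inequality in [5] and by dissipativity in [6]. On the negative side, it is shown in [7] that high-order consensus with fixed gains loses stability as the algebraic connectivity $\lambda_2$ tends to zero.

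The closest mathematical work concerns damped waves, because the unconstrained network is a wave equation on the graph in which the local curvatures act as damping coefficients. In [8] and [9], a fixed sign-changing damping profile is multiplied by a large or a small parameter, giving instability and stability results respectively. In the appendix of [10] and in [11], a nonnegative step-shaped damping is studied, and its weakly damped modes exhibit the exponent $3/2$ that also appears below. These results treat a prescribed profile on a prescribed domain. Here the stability estimate must hold for every placement of the curvatures, and the unstable example must be constructed on an arbitrary graph.

This paper studies the network of [1] without equality constraints, for local Hessians between $-\epsilon I$ and $I$ with mean at least $I/4$. The results are as follows.

1. For unconstrained problems, no connected graph with $m\ge3$ agents tolerates more than $O(\lambda_2^{3/4}\sqrt{\ln m})$. The bound is $O(\lambda_2^{3/4})$ when $\lambda_2\ln^2m$ is small (Theorem 4).
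2. For unconstrained scalar problems, rings and paths with unit weights tolerate exactly the order $\lambda_2^{3/4}$ (Theorem 5). A ring can thus contain on the order of $\epsilon^{-2/3}$ agents, whereas the condition of [1] allows the order $\epsilon^{-1/2}$.
3. The order $\lambda_2$ is optimal on rings with at least two variables, and on every graph with $\lambda_2\le1/2$ if local interval constraints are allowed (Theorem 6). On three-armed trees it cannot be improved by any fixed gradient-like linear time-invariant protocol (Theorem 7).

To our knowledge, neither the graph-independent limit $3/4$ nor its attainment was previously known.

Section 2 defines the tolerated curvature and reduces it to an eigenvalue problem. Section 3 proves the results. Section 4 works through a small example, and Section 5 concludes.

## 2 Distributed Optimization and Stability Condition

### 2.1 Problem Formulation

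Consider the problem

$$\text{minimize }\sum_{j=1}^m\Big(\tfrac12y^TQ_jy+q_j^Ty\Big)\quad\text{subject to }y\in\bigcap_{j=1}^m\Omega_j,\tag{1}$$

where each $Q_j\in\mathbb R^{n\times n}$ is symmetric and each $\Omega_j$ is closed and convex. The agents communicate over a connected undirected weighted graph $\mathcal G$. Its Laplacian $L_m$ has smallest positive eigenvalue $\lambda_2$. Put $L=L_m\otimes I_n$ and $Q=\mathrm{blkdiag}\{Q_1,\dots,Q_m\}$, and let $\tilde y,\tilde z,q$ stack the local vectors $y^j,z^j,q_j$. The network of [1] is

$$\dot{\tilde y}=2\big[-\tilde y+\phi(\tilde y-Q\tilde y-q-\tilde z-L\tilde y)\big],\qquad\dot{\tilde z}=L\tilde y,\tag{2}$$

where $\phi$ is the projection onto $\prod_j\Omega_j$ and $\sum_jz^j(0)=0$. Unless stated otherwise, $\Omega_j=\mathbb R^n$, so that

$$\dot{\tilde y}=-2\big[(Q+L)\tilde y+q+\tilde z\big],\qquad\dot{\tilde z}=L\tilde y.\tag{3}$$

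Let $\mathcal Q_n(\epsilon)$ be the set of all $Q$ with

$$-\epsilon I\preceq Q_j\preceq I\quad(1\le j\le m),\qquad\frac1m\sum_{j=1}^mQ_j\succeq\frac14I.$$

For such $Q$, problem (1) has a unique solution $y^*$. We say that the network *solves* $Q$ if all $y^j(t)$ tend to $y^*$, for every $q$ and every initial state with $\sum_jz^j(0)=0$. The *tolerance* of the graph is

$$\varepsilon_n(\mathcal G)=\sup\{\epsilon\in[0,1]:\ (3)\text{ solves every }Q\in\mathcal Q_n(\epsilon)\}.$$

Taking each $Q_j$ to be a multiple of $I_n$ shows that $\varepsilon_n\le\varepsilon_1$.

### 2.2 Equivalent Eigenvalue Problem

Write $u^H$ for the conjugate transpose of $u$, and define

$$P(s)=\tfrac12s^2I+sQ+(1+s)L.$$

**Lemma 1** *(a) Network (3) solves $Q\in\mathcal Q_n(\epsilon)$ if and only if all nonzero roots of $\det P$ have negative real part. The convergence is then exponential.*

*(b) If some member of $\mathcal Q_n(\epsilon)$ is not solved, then there are $Q\in\mathcal Q_n(\epsilon)$, $\omega>0$ and a complex unit vector $u$ with $P(\mathrm i\omega)u=0$. They satisfy*

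$$u^HLu=\omega^2/2,\qquad u^H(Q+L)u=0.\tag{4}$$

**Proof** The subspace $\sum_jz^j=0$ is invariant and contains the equilibrium $y^j=y^*$, $z^j=-Q_jy^*-q_j$. An eigenvector $(u,w)$ of the error system on this subspace satisfies

$$su=-2[(Q+L)u+w],\qquad sw=Lu.$$

If $s=0$, all blocks of $u$ are equal. Summing the blocks of the first equation and using $\sum_jQ_j\succ0$ gives $u=0$, and then $w=0$. So zero is not an eigenvalue. If $s\ne0$, the equations are equivalent to $w=Lu/s$ and $P(s)u=0$. In particular $u\neq0$, so every eigenvalue is visible in $\tilde y$. This proves (a).

The matrix $Q=I$ is solved, since $\det P$ is then a product of factors $s^2/2+(1+\lambda)s+\lambda$ with $\lambda\ge0$. The set $\mathcal Q_n(\epsilon)$ is convex. Along the segment from $I$ to an unsolved matrix, an eigenvalue must reach the imaginary axis, and it cannot do so at zero. The real and imaginary parts of $u^HP(\mathrm i\omega)u=0$ give (4). $\square$

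### 2.3 Positive Definiteness Condition

Theorem 4 of [1], specialized to our setting, states that (2) reaches consensus at the optimal solution if $2Q+L\succ0$. The next lemma shows that this condition covers exactly the order $\lambda_2$. So does the weaker condition $Q+L\succ0$, which expresses strict convexity of the augmented Lagrangian. Let $Q^+$ denote the positive part of the symmetric matrix $Q$.

**Lemma 2** *(a) If $Q\in\mathcal Q_n(\epsilon)$ and $\|u\|=1$, then $u^HQ^+u>1/20$ or $u^HLu>\lambda_2/16$.*

*(b) Let $\lambda_2\le1/2$. Then $2Q+L\succ0$ for all $Q\in\mathcal Q_n(\lambda_2/32)$, and $\varepsilon_n(\mathcal G)\ge\lambda_2/32$. However, $Q+L$ fails to be positive definite for some $Q\in\mathcal Q_n(\lambda_2)$.*

**Proof** Write $u=u_0+u_1$ with $u_0\in\ker L$ and $u_1\perp\ker L$. If $\|u_1\|>1/4$, then $u^HLu>\lambda_2/16$. Otherwise, since $0\preceq Q^+\preceq I$ and the blocks of $Q^+$ have mean at least $I/4$,

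$$\|(Q^+)^{1/2}u\|\ge\tfrac12\|u_0\|-\|u_1\|\ge\tfrac{\sqrt{15}}8-\tfrac14>\tfrac1{\sqrt{20}}.$$

This proves (a).

For $\epsilon=\lambda_2/32$, part (a) and $Q\succeq Q^+-\epsilon I$ give $2Q+L\succ0$. Hence $Q+L\succ0$, which excludes (4). For the last claim, take the set $S_0$ and the vector $\psi$ of Lemma 8(b) in the Appendix. Put $Q_j=-\lambda_2I$ on $S_0$ and $Q_j=I$ elsewhere, and test $Q+L$ on $\psi\otimes e$ for any unit vector $e$. $\square$

## 3 Instability Construction and Consensus Analysis

### 3.1 Placement of the Nonconvex Agents

In this subsection $n=1$. We seek a set $S$ of nonconvex agents that supports a slow oscillation with very little mass outside $S$. The set is chosen by minimizing a weighted lowest eigenvalue. This is a discrete relative of the composite membrane problem [12], with a volume penalty in the spirit of [13]. The weight is designed so that the minimizer also has a spectral gap.

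Write $\lambda=\lambda_2$ and $\kappa=\sqrt\lambda$. Let $B_S$ be the diagonal matrix with entry $0$ on $S$ and entry $1$ outside $S$.

**Lemma 3** *Let $m\ge3$ and $\lambda\le1/500$. There are a set $S$ with $0<|S|<2m/3$ and a number $\chi\in[1/\ln m,\,2]$ with the following property. If $\mu$ and $\mu+\gamma$ are the two smallest eigenvalues of $L+\kappa B_S$, and $u$ is a unit eigenvector for $\mu$, then*

$$\frac\lambda6\le\mu\le11\lambda,\qquad\gamma\ge\frac{\chi\lambda}{12},\qquad\beta:=u^TB_Su\le1100\sqrt\chi\,\lambda^{3/4}.\tag{5}$$

**Proof** Let $\mu(S)$ be the smallest eigenvalue of $L+\kappa B_S$. Put

$$\alpha=\frac1{\ln m},\qquad W(\nu)=\frac{\nu^\alpha}{2/3-\nu}\quad(0<\nu<2/3).$$

Choose $S$ to minimize $\mu(S)W(|S|/m)$ among all sets with $0<|S|<2m/3$. Set $\nu=|S|/m$ and $\chi=\alpha+\nu$. By the Perron–Frobenius theorem, we may take all entries of $u$ positive.

*Step 1: the lowest eigenvalue.* Since $\kappa\ge\lambda$, Lemma 8(c) gives $\mu\ge(1-\sqrt{2/3})\lambda\ge\lambda/6$. The set $S_0$ of Lemma 8(b) has $\mu(S_0)\le\lambda$ and $W(|S_0|/m)\le6$. Hence $\mu W(\nu)\le6\lambda$. Since $\nu^\alpha\ge m^{-\alpha}=1/e$, we obtain $\mu\le6e\lambda(2/3-\nu)$. Therefore

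$$\mu\le11\lambda\le\kappa/2,\qquad2/3-\nu>1/100.$$

*Step 2: the mass outside $S$.* Let $\delta=u_j$ be the largest entry of $u$ outside $S$. We claim that

$$\kappa\delta^2|S|\le200\chi\mu.\tag{6}$$

If $m<200$, this follows from $\kappa\delta^2\le\mu$ and $|S|<200\nu$. If $m\ge200$, the set $S\cup\{j\}$ is admissible, and testing with $u$ gives $\mu(S\cup\{j\})\le\mu-\kappa\delta^2$. By minimality,

$$\frac{\kappa\delta^2}\mu\le1-\frac{W(\nu)}{W(\nu+1/m)}\le\ln\frac{W(\nu+1/m)}{W(\nu)}\le\frac\alpha{|S|}+\frac{200}m,$$

which proves (6).

Summing the entries of $(L+\kappa B_S)u=\mu u$ gives

$$(\kappa-\mu)\sum_{l\notin S}u_l=\mu\sum_{l\in S}u_l\le\mu\sqrt{|S|}.$$

Combining this with (6), we have

$$\beta\le\delta\sum_{l\notin S}u_l\le\frac{2\mu}\kappa\sqrt{\frac{200\chi\mu}\kappa}\le1100\sqrt\chi\,\lambda^{3/4}.$$

*Step 3: the gap.* An eigenvector $x$ for $\mu+\gamma$ is orthogonal to $u$, so it has entries of both signs. Choose its sign so that $S'=\{l\in S:x_l>0\}$ has at most $|S|/2$ elements. The diagonals of $B_S$ and $B_{S'}$ agree on the support of the positive part $x_+$. Lemma 8(a) therefore gives

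$$x_+^T(L+\kappa B_{S'})x_+\le(\mu+\gamma)\|x_+\|^2.$$

If $S'$ is empty, then $\mu+\gamma\ge\kappa\ge2\mu$. Otherwise $\mu(S')\le\mu+\gamma$. Since $W$ is increasing, minimality then gives

$$\frac{\mu+\gamma}\mu\ge\frac{W(\nu)}{W(\nu/2)}=2^\alpha\Big(1+\frac{\nu/2}{2/3-\nu}\Big)\ge1+\frac\chi2.$$

In both cases $\gamma\ge\chi\mu/2\ge\chi\lambda/12$. $\square$

### 3.2 Instability on General Graphs

**Theorem 4** *There are absolute constants $c_0,c_1>0$ such that, for every $n$ and every connected undirected weighted graph with $m\ge3$ agents,*

$$\varepsilon_n(\mathcal G)\le c_1\lambda_2^{3/4}\sqrt{\ln m}.$$

*If $\lambda_2\ln^2m\le c_0$, then $\varepsilon_n(\mathcal G)\le c_1\lambda_2^{3/4}$.*

**Proof** It suffices to treat $n=1$. First assume $\lambda\ln^2m\le c_0$, with $c_0$ sufficiently small. Take $S,\chi,\mu,\gamma,u,\beta$ from Lemma 3, and put

$$B=B_S,\qquad\epsilon=10^6\sqrt\chi\,\lambda^{3/4},\qquad Q=B-\epsilon I,\qquad\omega=\sqrt{2\mu}.$$

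Then $\kappa/\sqrt3\le\omega\le\sqrt{22}\,\kappa$. Since $\lambda\le c_0$ and $\sqrt{\lambda/c_0}\le\chi\le2$, we also have

$$\lambda\le10^{-6}\epsilon,\qquad\frac\epsilon\kappa\le2\cdot10^6c_0^{1/4},\qquad\frac{\kappa\epsilon}\gamma\le12\cdot10^6c_0^{1/4}.\tag{7}$$

Thus $\kappa$, $\epsilon/\kappa$ and $\kappa\epsilon/\gamma$ can be made as small as required by the choice of $c_0$. In particular, the mean of the $Q_j$ exceeds $1/3-\epsilon\ge1/4$, so $Q\in\mathcal Q_1(\epsilon)$.

We will find a root of $\det P$ in the disc

$$s=\mathrm i\omega+\epsilon+\sigma,\qquad|\sigma|\le\epsilon/2,$$

which lies in the open right half-plane. The matrix $A=L+\kappa B-\mu I$ satisfies $Au=0$, and $A\succeq\gamma I$ on $u^\perp$. We have

$$\frac{P(s)}{1+s}=A+\zeta B+\xi I,\qquad\zeta=\frac s{1+s}-\kappa,\qquad\xi=\mu+\frac{s^2/2-\epsilon s}{1+s}.$$

On the disc, $\zeta=\mathrm i\omega-\kappa+O(\epsilon+\kappa^2)$, and the argument of $\mathrm i\omega-\kappa$ lies in $(\pi/2,5\pi/6]$. Hence, for small $c_0$,

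$$|s|\le6\kappa,\qquad1\le|1+s|\le2,\qquad0<|\zeta|\le6\kappa,\qquad0\le\arg\zeta\le8\pi/9.$$

Direct expansion gives $(1+s)\xi=\mathrm i\omega\sigma+\mu s+(\sigma^2-\epsilon^2)/2$. By (5) and (7),

$$|(1+s)\xi-\mathrm i\omega\sigma|\le\frac{\kappa\epsilon}{10},\qquad|\xi|\le3\kappa\epsilon<\frac\gamma6.\tag{8}$$

The perturbation $\zeta B$ is much larger than the gap $\gamma$, but the bound on $\arg\zeta$ still permits a Schur complement reduction. Let $\Pi$ be the orthogonal projection onto $u^\perp\subset\mathbb C^m$, and let $T(s)$ be the restriction of $\Pi(A+\zeta B+\xi I)$ to $u^\perp$. Since $\cos(4\pi/9)>1/6$, every $x\in u^\perp$ satisfies

$$\mathrm{Re}\big(e^{-4\pi\mathrm i/9}x^HTx\big)\ge\Big(\frac\gamma6-|\xi|\Big)\|x\|^2+\frac{|\zeta|}6\|Bx\|^2.\tag{9}$$

So $T(s)$ is invertible, and $x(s)=-\zeta T(s)^{-1}\Pi Bu$ is holomorphic near the closed disc. For this vector, (9) gives

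$$\frac{|\zeta|}6\|Bx\|^2\le|\zeta|\,|x^HBu|\le|\zeta|\,\|Bx\|\sqrt\beta,$$

so $\|Bx\|\le6\sqrt\beta$. By the definition of $x$,

$$(A+\zeta B+\xi I)(u+x)=F(s)u,\qquad F(s)=\xi+\zeta\beta+\zeta u^TBx.$$

It follows that

$$|(1+s)(F-\xi)|\le14|\zeta|\beta\le84\kappa\beta\le\kappa\epsilon/10.$$

Together with (8), this shows that on the circle $|\sigma|=\epsilon/2$,

$$|(1+s)F(s)-\mathrm i\omega\sigma|\le\kappa\epsilon/5<|\mathrm i\omega\sigma|.$$

By Rouché's theorem, $F$ vanishes somewhere in the disc. At that point $P(s)(u+x)=0$, and $u+x\ne0$. Lemma 1 shows that $Q$ is not solved. Hence $\varepsilon_1\le\epsilon\le2\cdot10^6\lambda^{3/4}$.

For the remaining graphs we use a real unstable root, as in [8]. We claim that $\varepsilon_1\le4\sqrt\lambda$ on every graph. This is trivial if $\lambda\ge1/16$. Otherwise let $\epsilon=2\sqrt\lambda$, and put $Q_j=-\epsilon$ on $S_0$ and $Q_j=1$ elsewhere. Then $Q\in\mathcal Q_1(\epsilon)$, and the vector $\psi$ of Lemma 8(b) satisfies

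$$\psi^TP(\epsilon)\psi\le-\epsilon^2/2+(1+\epsilon)\lambda<0.$$

Since $P(s)\succ0$ for large real $s$, the determinant has a positive root. This proves the claim. Finally, if $\lambda\ln^2m>c_0$, then $4\sqrt\lambda\le4c_0^{-1/4}\lambda^{3/4}\sqrt{\ln m}$. $\square$

### 3.3 Consensus Analysis for Rings and Paths

**Theorem 5** *Let $\mathcal G$ be a ring or a path with $m\ge3$ agents and unit weights. Then, with absolute implied constants,*

$$\varepsilon_1(\mathcal G)=\Theta(m^{-3/2})=\Theta(\lambda_2^{3/4}).$$

**Proof** Both graphs have $\lambda_2=\Theta(m^{-2})$. The upper bound follows from Theorem 4, since $\lambda_2\ln^2m\le c_0$ for all but finitely many $m$.

For the lower bound it is enough to treat rings. Indeed, reflecting the curvatures and a null vector of $P(s)$ on a path gives admissible curvatures and a null vector on the ring with $2m$ agents.

Let $\epsilon=10^{-8}m^{-3/2}$, and suppose that some member of $\mathcal Q_1(\epsilon)$ is not solved on the ring. Take $Q,\omega,u$ from Lemma 1(b), and put $k=\omega/\sqrt2$. Indices are read modulo $m$.

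*Step 1: a forced recurrence.* By (4), $u^HLu=k^2\le\epsilon$ and $\sum_j(Q_j+k^2)|u_j|^2=0$. The negative terms of this sum total at least $-\epsilon$. Therefore

$$u^HQ^+u\le\sum_j|Q_j+k^2|\,|u_j|^2\le2\epsilon.\tag{10}$$

Lemma 2(a) and $\lambda_2=4\sin^2(\pi/m)\ge16/m^2$ now give $km\ge1$.

With $d_j=u_{j+1}-u_j$, the equation $P(\mathrm i\omega)u=0$ becomes

$$d_j-d_{j-1}=-k^2u_j+g_j,\qquad g_j=\frac{\mathrm i\omega}{1+\mathrm i\omega}(Q_j+k^2)u_j.\tag{11}$$

From $|Q_j|\le1$ and (10),

$$|g_j|\le2k|u_j|,\qquad\sum_j|g_j|\,|u_j|\le3k\epsilon.\tag{12}$$

*Step 2: an almost conserved amplitude.* Define a norm on $\mathbb C^2$ by

$$\begin{aligned}\|(a,b)\|_k^2&=|a|^2+|b|^2-(2-k^2)\,\mathrm{Re}(\bar ab)\\&=|b-(1-k^2/2)a|^2+k^2(1-k^2/4)|a|^2.\end{aligned}$$

It is invariant under $(a,b)\mapsto(b,(2-k^2)b-a)$. Moreover, $\|(0,b)\|_k=|b|$ and $\|(a,a)\|_k=k|a|$. Put $\rho_j=\|(u_j,u_{j+1})\|_k$. By (11) and the triangle inequality,

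$$|\rho_j-\rho_{j-1}|\le|g_j|,\qquad\tfrac12k|u_j|\le\rho_j\le k|u_j|+|d_j|.\tag{13}$$

Also $\sum_j\rho_j^2=2k^2-k^4/2\ge k^2$. Rotate the labels so that $\rho:=\rho_0$ is the largest amplitude. Then

$$\rho^2\ge k^2/m.\tag{14}$$

*Step 3: few entries are small.* Let $r$ be the first index in $\{1,\dots,m\}$ with $\sum_{j=1}^r|g_j|>\rho/8$, and let $r=m$ if there is none. We claim that, for $0<h\le1/(8k)$,

$$\#\{1\le j\le r:\ |u_j|\le h\rho\}\le17km(4h+1).\tag{15}$$

Suppose that $j<l$ both belong to this set and that $l-j\le1/(16k)$. Since $j<r$, (13) gives $\rho_j\ge7\rho/8$, and hence $|d_j|\ge3\rho/4$. For $j\le p<l$, (11) and (13) give

$$|d_p-d_j|\le2k\rho(l-j)+\rho/8\le\rho/4.$$

Summing the differences $d_p$, we obtain

$$2h\rho\ge|u_l-u_j|\ge(l-j)\rho/2,$$

so $l-j\le4h$. Now group the indices according to the value of $\lfloor16k(j-1)\rfloor$. There are at most $16km+1\le17km$ groups, and each contains at most $4h+1$ members of the set. This proves (15).

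*Step 4: the contradiction.* Suppose first that $\sum_{j=1}^m|g_j|\le\rho/8$, so that $r=m$. Take $h=1/(1000k)$. Since $k\le10^{-4}$, (15) shows that fewer than $m/8$ entries satisfy $|u_j|\le h\rho$. The sum of $Q_j^+$ over the other indices is therefore at least $m/8$. By (10) and (14),

$$2\epsilon\ge\frac m8h^2\rho^2\ge\frac1{8\cdot10^6},$$

which is false.

Hence $\sum_{j=1}^r|g_j|>\rho/8$. Take $h=1/(100k\sqrt m)$, and split this sum according to whether $|u_j|\le h\rho$. By (12) and (15),

$$\frac\rho8<34k^2mh(4h+1)\rho+\frac{3k\epsilon}{h\rho}.$$

Since $k\sqrt m\le10^{-4}$, the first term on the right is less than $\rho/16$. Using (14), we conclude that

$$\epsilon>\frac{h\rho^2}{48k}\ge\frac{m^{-3/2}}{4800}.$$

This contradicts the choice of $\epsilon$. $\square$

**Remark 3.1** *Theorem 5 also holds for $n>1$ if the matrices $Q_j$ are required to commute, because a common orthogonal change of basis splits (3) into scalar networks.*

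### 3.4 Cases in Which the Order $\lambda_2$ Is Optimal

By Lemma 2 and [1, Theorem 4], network (2) converges on $\mathcal Q_n(\lambda_2/32)$ for feasible box constraints whenever $\lambda_2\le1/2$. The next theorem shows that, in two settings, only the constant can be improved.

**Theorem 6** *(a) On the unit-weight ring with $m\ge9$ and $n\ge2$, we have $\lambda_2/32\le\varepsilon_n\le\lambda_2$.*

*(b) On every connected graph with $\lambda_2\le1/2$, there is a scalar problem (1) with $Q\in\mathcal Q_1(\lambda_2)$ and with each $\Omega_j$ equal to $[-1,1]$ or $[0,1]$, for which (2) has a solution with $\tilde z(0)=0$ and $\tilde y$ periodic and nonconstant.*

**Proof** (a) Here $\lambda_2\le1/2$, so the lower bound follows from Lemma 2. Put

$$e_j=\big(\cos\tfrac{2\pi j}m,\ \sin\tfrac{2\pi j}m,\ 0,\dots,0\big)^T,\qquad Q_j=I-(1+\lambda_2)e_je_j^T.$$

The mean of the $Q_j$ is at least $\frac12(1-\lambda_2)I$, so $Q\in\mathcal Q_n(\lambda_2)$. The vector $u$ that stacks the $e_j$ satisfies $Lu=\lambda_2u=-Qu$. Hence $P(\mathrm i\sqrt{2\lambda_2})u=0$, and Lemma 1 applies.

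(b) Take $S_0,\psi,\theta$ from Lemma 8(b). On $S_0$ put $Q_j=-\theta$, $q_j=0$ and $\Omega_j=[-1,1]$. Elsewhere put $Q_j=q_j=1$ and $\Omega_j=[0,1]$. With $\omega=\sqrt{2\theta}$ and a small $\delta>0$, let

$$\tilde y(t)=\delta\cos(\omega t)\,\psi,\qquad\tilde z(t)=\frac\delta\omega\sin(\omega t)\,L\psi.$$

Clearly $\dot{\tilde z}=L\tilde y$. Outside $S_0$, the argument of the projection is $-1+O(\delta)$, so (2) keeps $y^j$ at zero. On $S_0$ the projection is inactive, and (2) reads $\dot y^j=-2z^j$, which holds. $\square$

Finally, we allow the algorithm to be redesigned. For $n=1$ and $q=0$, a *fixed linear protocol* has the form

$$\dot x=\mathcal A(L,Q)x,\qquad x(0)=\mathcal B(L,Q)\tilde y_0,\qquad\tilde y=\mathcal C(L,Q)x.$$

Here $\mathcal A,\mathcal B,\mathcal C$ are finite block arrays whose blocks are real polynomials in the noncommuting matrices $L$ and $Q$. The polynomials do not depend on the graph or on time.

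If $L\tilde y_0=\lambda\tilde y_0$ and $Q\tilde y_0=\theta\tilde y_0$, then $\tilde y(t)=p(t;\lambda,\theta)\tilde y_0$ for a scalar function $p$. We call the protocol *gradient-like* if $p(t;0,0)=1$ and there is $\eta>0$ such that $p(t;0,\theta)=O(e^{-\eta\theta t})$ as $t\to\infty$, for each small $\theta>0$. Thus an isolated agent rests when its objective is zero, and otherwise converges at least at a fixed fraction of the rate of gradient flow. Network (3) is an example.

Let $\mathcal T_\ell$ be the unit-weight tree formed by attaching three paths of $\ell$ vertices to one center.

**Theorem 7** *For every gradient-like fixed linear protocol there is a constant $c$ such that, on $\mathcal T_\ell$ with $\ell$ sufficiently large, the output is unbounded for some $Q\in\mathcal Q_1(c\lambda_2)$ and some $\tilde y_0$.*

**Proof** Let $\tilde y_0$ equal $\sin\frac{\pi j}{2\ell+1}$ at distance $j$ from the center on the first arm, the negative of this on the second arm, and zero elsewhere. It is an eigenvector of $L$ with eigenvalue $4\sin^2\frac\pi{4\ell+2}$. This number is also the smallest eigenvalue of $L$ with the row and column of the center deleted, so it equals $\lambda_2$ by interlacing. Put $Q_j=\theta$ on the first two arms and $Q_j=1$ elsewhere. Then $Q\tilde y_0=\theta\tilde y_0$, and the mean curvature is at least $1/4$ when $\theta\ge-1/8$.

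Write the Laplace transform of $p$ as $N/D$, where $N,D\in\mathbb R[s,\lambda,\theta]$ are coprime and $D$ is monic in $s$. Their resultant in $s$ is a nonzero polynomial. Hence, for each $\lambda$ outside a finite set, every root of $D$ is a pole for all but finitely many $\theta$. A pole in the open right half-plane makes $p$ unbounded, and having a root there is an open condition. It therefore suffices to find, for each small $\lambda>0$, some $\theta\in(-c\lambda,1)$ for which $D$ has a root with positive real part.

If $D(\cdot,0,\theta)$ has such a root for some $\theta\in(0,1)$, continuity finishes the proof. Assume that it does not. Fix a circle about zero that neither encloses nor meets a nonzero root of $D(\cdot,0,0)$. Let $\tau(\lambda,\theta)$ be the sum of the enclosed roots. By the argument principle, $\tau$ is real analytic near the origin, and $\tau(0,0)=0$.

At the origin $N/D=1/s$, whose integral around the circle is nonzero. So at $(0,\theta)$, for small $\theta>0$, the circle encloses a pole. Its real part is at most $-\eta\theta$, and the other roots have nonpositive real parts. Thus $\partial_\theta\tau(0,0)\le-\eta$. For any $c>2|\partial_\lambda\tau(0,0)|/\eta$, we obtain $\tau(\lambda,-c\lambda/2)>0$ for all small $\lambda>0$. One of the roots then has positive real part. $\square$

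## 4 Illustrative Example

Consider two agents joined by an edge of weight $1/10$, with

$$Q_1=-\tfrac18,\qquad Q_2=1,\qquad q_1=0,\qquad q_2=1.$$

The first diagonal entry of $Q+L$ is $-1/40$. So the augmented Lagrangian is nonconvex, and the condition of [1] fails. Nevertheless,

$$\frac4s\det P(s)=s^3+\frac{43}{20}s^2+\frac14s+\frac7{20}.$$

All coefficients are positive and $\frac{43}{20}\cdot\frac14>\frac7{20}$. By the Routh–Hurwitz criterion and Lemma 1, the unconstrained network converges exponentially to $y^*=-8/7$.

Now impose $\Omega_1=[-1,1]$ and $\Omega_2=[0,1]$, so that $y^*=0$. Near the equilibrium, the projection holds the second agent at zero if it starts there. The first agent then obeys

$$\ddot y^1-\tfrac1{20}\dot y^1+\tfrac15y^1=0,$$

so the equilibrium is unstable. In the unconstrained problem, the convex agent takes part in the oscillation and damps it. An active constraint removes this effect, which explains the difference between Theorems 5 and 6(b).

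## 5 Conclusion

For unconstrained problems with bounded local curvature and a uniformly convex mean, the condition of Zhao and Liu certifies negative curvature of order $\lambda_2$. Their network actually tolerates the order $\lambda_2^{3/4}$ for scalar problems on unit-weight rings and paths, and no graph with $\lambda_2\ln^2m\le c_0$ does better. Local constraints, a second variable on a ring, or a symmetric branching of the graph each restore the order $\lambda_2$.

The numerical constants were not optimized. We have not determined whether the factor $\sqrt{\ln m}$ is needed for the remaining graphs, or whether the tolerance is $O(\lambda_2)$ on every graph when $n\ge2$.

## Appendix

### A. Graph Theory

For a real vector $x$, write $x=x_+-x_-$ for its entrywise positive and negative parts.

**Lemma 8** *(a) If $M$ is symmetric with nonpositive off-diagonal entries and $Mx=\theta x$, then $x_+^TMx_+\le\theta\|x_+\|^2$.*

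*(b) There are a nonempty set $S_0$ with $|S_0|\le m/2$, a unit vector $\psi$ supported in $S_0$, and $\theta\in(0,\lambda_2]$ such that $(L_m\psi)_j=\theta\psi_j$ for $j\in S_0$. In particular, $\psi^TL_m\psi\le\lambda_2$.*

*(c) If $|S|=\nu m$, then $L_m+\lambda_2B_S\succeq(1-\sqrt\nu)\lambda_2I$.*

**Proof** (a) We have $x_+^TMx_+=\theta\|x_+\|^2+x_+^TMx_-$, and the last term is nonpositive.

(b) An eigenvector $x$ for $\lambda_2$ has entries of both signs. Choose its sign so that $S_0=\{j:x_j>0\}$ has at most $m/2$ elements. Let $\theta$ be the smallest eigenvalue of the principal submatrix of $L_m$ on $S_0$, and let $\psi$ be a corresponding unit eigenvector extended by zero. Connectedness gives $\theta>0$, and (a) gives $\theta\le\lambda_2$.

(c) For a real unit vector $x$, write $\|B_Sx\|=\sin a$ and $\sqrt\nu=\sin b$ with $a,b\in[0,\pi/2]$. The Cauchy–Schwarz inequality on $S$ and on its complement gives $|\mathbf 1^Tx|/\sqrt m\le\sin(a+b)$. Therefore

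$$\begin{aligned}x^T(L_m+\lambda_2B_S)x&\ge\lambda_2\big(1-\sin^2(a+b)+\sin^2a\big)\\&=\lambda_2\big(1-\sin b\,\sin(2a+b)\big)\ge\lambda_2(1-\sqrt\nu).\qquad\square\end{aligned}$$
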